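# Projected Parameter Priors for Gaussian DAG Models and a Computational Characterization of the Wishart Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how far the closed-form score of Geiger and Heckerman for Gaussian DAG models can be extended beyond the Wishart prior. Give each regression of one complete DAG model its own effective sample size, and obtain the priors of the other models by projection. Let $D$ be the difference between the largest and smallest sample sizes, so that $D=0$ is the Wishart case. We prove that the closed-form score approximates the logarithm of every projected local score to within $1+D$ times a logarithmic factor. We then prove a nearly matching lower bound. For every efficiently computable, gradually varying choice of sample sizes of polynomial magnitude and with polynomially growing $D$, an error of $D^{1-\varepsilon}$ is NP-hard to achieve. It is even NP-hard to tell which of two neighboring models is favored by a Bayes factor of $\exp(D^{1-\varepsilon})$. This holds for a single fixed observation and a prior that depends only on the number of variables. In particular, when the sample sizes form an arithmetic progression with a fixed step, the Wishart prior is the only tractable one, unless P = NP.

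## 1 Introduction

A Gaussian directed acyclic graphical (DAG) model $m$ for $X_1,\ldots,X_n$ consists of one linear regression for each variable $X_i$ on its parents $P_i$. Bayesian model choice compares such models through their marginal likelihoods $p(d\mid m)$ for data $d$. Because the models are so numerous, their parameter priors are usually derived from a single prior for the precision matrix $W$. We take the mean to be zero until Section 5.

Geiger and Heckerman (1999, 2002) showed that a Wishart prior gives $p(d\mid m)$ in closed form (see also Kuipers, Moffa, and Heckerman, 2014). This is the BGe score. Its derivation uses *global parameter independence*: in every ordering of the variables, the $n$ regressions have independent parameters. They also proved that for $n\ge3$ no other density has this property. Massam and Wesołowski (2006) later reduced the number of independence conditions required.

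A Wishart prior has a single effective sample size, so it cannot express more confidence in one regression than in another. In their discussion, Geiger and Heckerman suggest requiring independence only for one representative of each class of equivalent models. They note that projecting the prior onto incomplete models then calls for high dimensional integration, and they leave its cost undetermined.

We determine this cost for the standard extension of the Wishart prior, which keeps the matrix hyperparameter $T$ and gives the $j$-th regression of one ordering its own sample size $\alpha_j$. These priors are known as generalized inverted Wishart priors (Brown, Le, and Zidek, 1994), enriched conjugate priors (Consonni and Veronese, 2003), and DAG-Wishart priors for a complete graph (Ben-David, Li, Massam, and Rajaratnam, 2011). Ways of transferring a prior between models are discussed by Dawid and Lauritzen (2001) and Roverato and Consonni (2004).

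Earlier hardness results for DAG models concern inference with discrete variables (Cooper, 1990; Dagum and Luby, 1993; Lerner and Parr, 2001), or the search for the best model under a score that is easy to evaluate (Chickering, 1996). Here the variables are Gaussian, the data are complete, and the task is to evaluate one score. We know of no earlier lower bound or approximation guarantee for this task. Our reduction concentrates an integral near the vertices of a cube, as Meiburg (2023) does for positive semidefinite permanents and quantum state tomography (see also Yuan and Parrilo, 2022). The additional difficulty is that our quadratic forms must be nested, and their exponents are dictated by the given sample sizes.

The paper makes two contributions: an approximation guarantee (Section 2) and a lower bound (Section 3). Both are expressed through the *spread*
$$D=\max_j\alpha_j-\min_j\alpha_j .$$

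**Theorem.** *(a) Suppose all $\alpha_j\ge n+1$. For every node, parent set, and data set of $N$ cases with scatter matrix $S$, the projected local score is within a factor $4(46M^2\sqrt\kappa)^D$ of a BGe local score. Here $M=N+\max_j\alpha_j$ and $\kappa=1+\operatorname{tr}(T^{-1}S)$.*

*(b) Fix any efficiently computable choice of polynomially bounded sample sizes with $|\alpha_{j+1}-\alpha_j|=O(1)$ and $D\ge n^{\Omega(1)}$. For every $\varepsilon>0$, approximating projected local scores within a factor $\exp(D^{1-\varepsilon})$ is NP-hard. This holds even when $N=1$, $\log\kappa=O(D^\varepsilon)$, and both $T$ and the data depend only on $n$.*

Part (a) is Theorem 1, and part (b) follows from Theorems 3 and 4. Where both parts apply, the best error in the log score attainable in polynomial time lies between $D^{1-\varepsilon}$ and $D^{1+O(\varepsilon)}$, unless P = NP. The upper end is attained by ignoring the differences among the sample sizes. Section 4 treats bounded spread and derives the characterization of the Wishart distribution.

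## 2 Priors with Several Sample Sizes

We define the projected priors in Section 2.1, compare their scores with the BGe score in Section 2.2, and estimate the score of a single case in Section 2.3.

We write $A'$ for the transpose, $A_J$ for a principal submatrix, and $\preceq$ for the positive semidefinite order. We also put $A_{i\cdot P}=|A_{P\cup\{i\}}|/|A_P|$. This Schur complement is nondecreasing in $A$.

### 2.1 The Construction of Projected Priors

Regress each $X_j$ on $X_1,\ldots,X_{j-1}$. Let $b_j$ be the coefficient vector padded with zeros, let $v_j$ be the residual variance, and put $z_j=(e_j-b_j)/\sqrt{v_j}$. Then
$$W=\sum_j z_jz_j',\qquad |W|=\prod_j v_j^{-1}. \tag{1}$$
The same identities hold for any other ordering. We study the prior
$$p_{\alpha,T}(W)\ \propto\ e^{-\operatorname{tr}(TW)/2}\prod_{j=1}^n v_j^{-(\alpha_j-n-1)/2}, \tag{2}$$
where $T$ is positive definite and $\nu_j:=\alpha_j-n+j\ge1$. It is a Wishart density exactly when $D=0$.

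Write $z(l)$ for the $l$-th coordinate of $z$. The Jacobian of (1) is $2^n\prod_j z_j(j)^j$. Under (2), the $z_j$ are therefore independent, with densities proportional to
$$z_j(j)^{\nu_j-1}e^{-z_j'Tz_j/2},\qquad z_j\in\mathbb R^{j},\quad z_j(j)>0 .$$
So global parameter independence holds in the ordering $1,\ldots,n$. When $D=0$, the same computation applies in every ordering.

We use two standard facts.

**Fact 1.** Let $z\in\mathbb R^l$ have density proportional to $z(l)^{\nu-1}e^{-z'Az/2}$ on $z(l)>0$, and let $P=\{1,\ldots,l-1\}$. Completing the square shows that the normalizing integral is
$$(2\pi)^{(l-1)/2}\,2^{\nu/2-1}\,\Gamma(\nu/2)\,|A_P|^{-1/2}A_{l\cdot P}^{-\nu/2},$$
that $A_{l\cdot P}\,z(l)^2\sim\chi^2_\nu$, and that $z'Az\sim\chi^2_{\nu+l-1}$. In particular, under (2), $\operatorname{tr}(TW)$ is chi-squared with $\sum_j\alpha_j$ degrees of freedom.

**Fact 2.** For $t\ge0$,
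$$E(\chi^2_\nu)^t=2^t\,\Gamma(\nu/2+t)/\Gamma(\nu/2)\le(\nu+2t)^t .$$
Hence $E(1+c\chi^2_\nu)^t\le2\,\bigl(2c(\nu+2t)\bigr)^t$ for $c,\nu\ge1$.

Now let $X_i$ have an arbitrary parent set $P$. Its regression on $X_P$ is described by $z=(e_i-b)/\sqrt v$, which is a function of $W$. The *projected prior* of this regression is the marginal law of $z$ under (2). The prior of a DAG model is the product of the projected priors of its regressions. This is the construction suggested by Geiger and Heckerman, with the ordering $1,\ldots,n$ representing the complete models.

For cases $x_1,\ldots,x_N$ with $S=\sum_l x_lx_l'$, it gives
$$p(d\mid m)=\prod_i s(i,P_i),\qquad s(i,P)=E\left[(2\pi)^{-N/2}z(i)^Ne^{-z'Sz/2}\right]. \tag{3}$$
We call $s(i,P)$ a *local score*. It is positive, and it is finite because $z(i)^2\le W_{ii}$.

### 2.2 Approximation of the Marginal Likelihood

Let $\alpha_*=\min_j\alpha_j$, and assume in this subsection that $\alpha_*\ge n+1$. Let $E_0$ denote expectation under the Wishart prior with parameters $\alpha_*$ and $T$. Put $R=T+S$ and $\nu=\alpha_*-n+|P|+1$. By Fact 1, the local score under this prior is
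$$s_0(i,P)=\pi^{-N/2}\,\frac{\Gamma((\nu+N)/2)}{\Gamma(\nu/2)}\left(\frac{|T_P|}{|R_P|}\right)^{1/2}\frac{T_{i\cdot P}^{\nu/2}}{R_{i\cdot P}^{(\nu+N)/2}} . \tag{4}$$
This is the BGe local score for a known mean.

**Theorem 1.** *Let $M=N+\max_j\alpha_j$, $\kappa=1+\operatorname{tr}(T^{-1}S)$, and $B=4(46M^2\sqrt\kappa)^D$. For all $i$, $P$ and $d$,*
$$B^{-1}\le s(i,P)/s_0(i,P)\le B .$$

**Proof:** The idea is that updating one regression changes $W$ by a matrix of rank at most two.

The density of (2) with respect to the Wishart prior is proportional to
$$\Phi(W)=\prod_j v_j^{-(\alpha_j-\alpha_*)/2}.$$
Each $1/v_j=W_{j\cdot\{j+1,\ldots,n\}}$ is nondecreasing in $W$, and their product is $|W|$. Thus
$$W_1\preceq W_2\quad\Longrightarrow\quad 1\le\frac{\Phi(W_2)}{\Phi(W_1)}\le\left(\frac{|W_2|}{|W_1|}\right)^{D/2}. \tag{5}$$

Apply (1) to an ordering that begins with $P$, followed by $i$. This gives $W=W^\circ+zz'$, where $W^\circ$ and $z$ are independent under the Wishart prior. Let $\zeta$ be independent of $W$, supported on the coordinates $P\cup\{i\}$, with density proportional to $\zeta(i)^{\nu+N-1}e^{-\zeta'R\zeta/2}$ on $\zeta(i)>0$. This is the posterior law of $z$ under the Wishart prior. With $\widetilde W=W^\circ+\zeta\zeta'$, we obtain
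$$\frac{s}{s_0}=\frac{E_0\Phi(\widetilde W)}{E_0\Phi(W)}=E\,\frac{\Phi(\widetilde W)}{\Phi(W)}, \tag{6}$$
where in the last expression $W$ has density (2). By Fact 1, $\zeta'R\zeta$ is chi-squared with at most $2M$ degrees of freedom.

We also need a translation identity. Let $g\ge0$ be nondecreasing on the positive definite cone, with $g(W)e^{-\operatorname{tr}(TW)/2}$ integrable. For $\eta>0$,
$$\int g(W+\eta T^{-1})\,e^{-\operatorname{tr}(TW)/2}\,dW=e^{\eta n/2}\int_{W\succ\eta T^{-1}}g(W)\,e^{-\operatorname{tr}(TW)/2}\,dW. \tag{7}$$
Since $g$ is nondecreasing, the law with density proportional to $g(W)e^{-\operatorname{tr}(TW)/2}$ satisfies
$$\Pr(W\succ\eta T^{-1})\ge e^{-\eta n/2}\ge1-\eta n/2. \tag{8}$$
The function $g(W)=\Phi(W)|W|^{(\alpha_*-n-1)/2}$ is a product of two nondecreasing factors. For this $g$ and $\eta=1/n$, (7) gives
$$E_0\Phi(W+T^{-1}/n)\le e^{1/2}E_0\Phi(W). \tag{9}$$

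*Upper bound.* We have $\widetilde W\preceq W+T^{-1}/n+\zeta\zeta'$. By (5),
$$\Phi(\widetilde W)\le\Phi(W+T^{-1}/n)\,(1+n\,\zeta'T\zeta)^{D/2}. \tag{10}$$
The two factors are independent, and $\zeta'T\zeta\le\zeta'R\zeta$. Since $n,D\le M$, Equations 6 and 9 and Fact 2 give
$$s/s_0\le2e^{1/2}(6M^2)^{D/2}\le B .$$

*Lower bound.* Both $W$ and $\widetilde W$ are at most $W+\zeta\zeta'$, and $|\widetilde W|=|W|\,\zeta(i)^2/z(i)^2$ by (1). Hence (5) gives
$$\frac{\Phi(W)}{\Phi(\widetilde W)}\le\frac{\Phi(W+\zeta\zeta')}{\Phi(\widetilde W)}\le\left[(1+\zeta'W^{-1}\zeta)\,\frac{z(i)^2}{\zeta(i)^2}\right]^{D/2}. \tag{11}$$
When $W$ has density (2), each of the following events has probability at least $7/8$:
$$W\succ\frac{T^{-1}}{4n},\qquad \operatorname{tr}(TW)\le8nM,\qquad \zeta'R\zeta\le16M,\qquad R_{i\cdot P}\,\zeta(i)^2\ge\tfrac14 .$$
The first follows from (8), and the next two from Markov's inequality. The last holds because the variable is chi-squared with $\nu+N\ge2$ degrees of freedom.

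Suppose all four occur. Then $1+\zeta'W^{-1}\zeta\le65nM$. From $W\preceq\operatorname{tr}(TW)\,T^{-1}$ we get
$$z(i)^2=1/(W^{-1})_{i\cdot P}\le8nM/T_{i\cdot P}.$$
Since $R\preceq\kappa T$, it follows that $z(i)^2/\zeta(i)^2\le32nM\kappa$. So with probability at least $1/2$, the bracket in (11) is at most $2080M^4\kappa$. By (6),
$$s/s_0\ge\tfrac12(2080M^4\kappa)^{-D/2}\ge B^{-1}. \qquad\Box$$

The Bayes factor of two models that differ in one parent set is a ratio of two local scores. The BGe score therefore gives it within a factor $B^2$.

### 2.3 The Score of a Single Case

We return to general $\alpha$ with all $\nu_j\ge1$. Write $T^{-1}=L'L$ with $L$ lower triangular. For $k\in\mathbb R^n$, put
$$\psi(k)=E\,e^{-k'Wk/2},\qquad Q_j(k)=1+\sum_{l\le j}(Lk)(l)^2 .$$
Multiplying (2) by $e^{-k'Wk/2}$ replaces $T$ by $T+kk'$. This multiplies the $j$-th leading principal minor by $Q_j$. By Fact 1, with $Q_0=1$,
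$$\psi(k)=\prod_{j=1}^n Q_{j-1}^{-1/2}\left(\frac{Q_j}{Q_{j-1}}\right)^{-\nu_j/2}=Q_n^{-\alpha_n/2}\prod_{j=1}^{n-1}Q_j^{(\alpha_{j+1}-\alpha_j)/2}. \tag{12}$$

**Lemma 2.** *Let $T_{11}=1$, and let $d$ consist of the single case $e_1=(1,0,\ldots,0)$. Partition $\{2,\ldots,n\}$ into $P$ and $H$, and put $J=H\cup\{1\}$. Then*
$$\frac15\sup_{k\in e_1+\mathbb R^H}\psi(k)\ \le\ s(1,P)\ \le\ \Bigl(n+\sum_j\alpha_j\Bigr)^{|J|/2}\,\bigl|(T^{-1})_J\bigr|^{1/2}\int_{e_1+\mathbb R^H}\psi(k)\,dk .$$

**Proof:** The conditional precision of $X_1$ given $X_P$ is
$$\tau=|W_J|/|W_H|=\min\{k'Wk:\ k\in e_1+\mathbb R^H\},$$
and $s(1,P)=(2\pi)^{-1/2}E[\sqrt\tau\,e^{-\tau/2}]$. Let $E_k$ denote expectation under $p_{\alpha,T+kk'}$.

Conditioning does not increase a Gaussian variance, so $\sqrt\tau\ge z_1(1)$. For each $k\in e_1+\mathbb R^H$, it follows that
$$s(1,P)\ge(2\pi)^{-1/2}\,\psi(k)\,E_k\,z_1(1).$$
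Under $E_k$ we have $2z_1(1)^2\sim\chi^2_{\nu_1}$ with $\nu_1\ge1$, so $E_k\,z_1(1)\ge\pi^{-1/2}$. Since $\pi\sqrt2<5$, this proves the first inequality.

For the second, the Gaussian integral
$$\int_{e_1+\mathbb R^H} e^{-k'Wk/2}\,dk=(2\pi)^{|H|/2}|W_H|^{-1/2}e^{-\tau/2}$$
and Tonelli's theorem give
$$s(1,P)=(2\pi)^{-|J|/2}\int_{e_1+\mathbb R^H}\psi(k)\,E_k|W_J|^{1/2}\,dk .$$
Now $W\preceq\operatorname{tr}\bigl((T+kk')W\bigr)\,T^{-1}$. Under $E_k$, this trace is chi-squared with $\sum_j\alpha_j$ degrees of freedom. Fact 2 completes the proof. $\Box$

For a Wishart prior only $Q_n$ survives in (12), and maximizing $\psi$ over an affine subspace is a least squares problem. We show next that the other factors can encode an NP-complete problem.

## 3 Hardness of Scoring with Projected Priors

A *schedule* specifies a vector $\alpha=(\alpha_1,\ldots,\alpha_n)$ for every $n$. The schedule is fixed in advance, and our reduction has no control over it. We assume that there is an integer $C\ge1$ such that the following hold for all large $n$.

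**Assumption 1 (Polynomial size).** *The vector $\alpha$ is rational and computable in time polynomial in $n$, and $n-j+1\le\alpha_j\le n^C$.*

**Assumption 2 (Gradual change).** *$|\alpha_{j+1}-\alpha_j|\le C$ for all $j<n$.*

**Assumption 3 (Growing spread).** *$D\ge n^{1/C}$.*

No monotonicity is assumed. One example is the schedule that gives all regressions the same fixed number of degrees of freedom $\nu_j$. Its spread is $n-1$.

A *triple* is a three-element subset of $\{1,\ldots,u\}$. An *exact cover* is a set of triples that partitions $\{1,\ldots,u\}$. Deciding whether a given family of triples contains an exact cover is NP-complete (Garey and Johnson, 1979).

Suppose each triple is assigned its own variable, other than $X_1$. For a family $H$ of triples, let $m_H$ be the following DAG model. The parents of $X_1$ are all the other variables except those assigned to members of $H$, and there are no further arcs. In our construction $X_1$ has at least two parents, so every arc belongs to a v-structure. Hence $m_H$ is the only member of its equivalence class (Verma and Pearl, 1990), and no choice of representatives avoids it.

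**Theorem 3.** *Let Assumptions 1 through 3 hold, let $\varepsilon\in(0,1/2)$ be rational, and put $u=3\lfloor D^{\varepsilon/30}\rfloor$. For all large $n$, one can compute in time polynomial in $n$ an integer positive definite matrix $T$ and an assignment of variables to triples with the following property. For the data $d=\{e_1\}$, if $H$ contains an exact cover and $\widehat H$ does not, then*
$$p(d\mid m_H)\ \ge\ \exp(3D^{1-\varepsilon})\;p(d\mid m_{\widehat H}).$$
*The entries of $T$ and $T^{-1}$ have at most $D^\varepsilon$ bits. If a smallest $\alpha_j$ precedes a largest one, these entries are bounded by a polynomial in $n$.*

**Proof:** Put
$$h=\binom u3,\qquad r=h+u,\qquad \lambda=\lfloor D/r^3\rfloor .$$
As $n$ grows, we have $r\to\infty$, $r=O(D^{\varepsilon/10})$, $\lambda/r\to\infty$, $\log n=O(\log D)$ and $D\le Cn$. Implied constants depend only on $C$ and $\varepsilon$.

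*Step 1: a measure of violation.* Let $y\in\mathbb R^h$ be indexed by the triples. Let $\ell_1,\ldots,\ell_r$ list the affine forms
$$2y_t-1\quad(t\text{ a triple}),\qquad\qquad \sum_{t\ni e}y_t\quad(1\le e\le u).$$
Define
$$V(y)=\max_i|\ell_i(y)^2-1|,\qquad \Theta(y)=1+\frac{V^2}{64r^2(1+V)} .$$
If $y$ is the indicator of an exact cover, then $V=0$ and $\Theta=1$.

Conversely, suppose $V(y)<1/r$. Then every $|\ell_i(y)|$ is within $1/r$ of $1$. So each $y_t$ is within $1/(2r)$ of some $\bar y_t\in\{0,1\}$, and $\bar y_t=0$ wherever $y_t=0$. Each nonnegative integer $\sum_{t\ni e}\bar y_t$ is within $h/(2r)+1/r<1$ of $1$. Thus $\bar y$ indicates an exact cover. Since $\widehat H$ contains none,
$$\Theta(y)\ge1+\frac1{128r^4}\qquad\text{for all }y\text{ supported on }\widehat H. \tag{13}$$
Furthermore, $y_t^2\le1+V$ and $V^2/(1+V)\ge V-1$. Hence, for all $y$,
$$1+|y|^2\le r(1+V)\le64r^3\,\Theta(y). \tag{14}$$

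*Step 2: obtaining prescribed exponents from the schedule.* Choose $j_-<j_+$ and a sign $\sigma$ such that $\sigma(\alpha_{j_+}-\alpha_{j_-})=D$, taking $\sigma=+1$ if possible. Assign the variables numbered $j_-+1,\ldots,j_-+h$ to the triples. Let $k(y)$ be the vector with $1$ in the first position, $y$ in these $h$ positions, and $0$ elsewhere.

Suppose we are given weights $w_0,\ldots,w_{K-1}\ge0$ with
$$K=O(r),\qquad C(h+K)+\sum_l w_l<D. \tag{15}$$
Put $j_0=j_-+h$. Let $j_{l+1}$ be the least $j>j_l$ with $\sigma(\alpha_j-\alpha_{j_l})\ge w_l-C$. By minimality and Assumption 2,
$$\bigl|\sigma(\alpha_{j_{l+1}}-\alpha_{j_l})-w_l\bigr|\le C. \tag{16}$$
We check that $j_0,\ldots,j_K$ exist and precede $j_+$. First, $j_+-j_-\ge D/C>h$, so $j_0<j_+$. Inductively,
$$\sigma(\alpha_{j_l}-\alpha_{j_-})\le C(h+l)+w_0+\cdots+w_{l-1}.$$
By (15), $j_+$ is then a candidate for $j_{l+1}$. The same bound with $l+1$ in place of $l$ shows that $j_{l+1}\ne j_+$.

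Put $a=\lceil\alpha_{j_K}\rceil$. Let $f_1,\ldots,f_K$ be affine forms in $y$ with integer coefficients of magnitude $n^{O(r)}$. They may depend on $a$, since $a$ is determined by the weights and the schedule. Starting from the identity matrix, form $L$ by writing into row $j_l$ the constant term of $f_l$ in column $1$ and its other coefficients in the columns of the triples.

Then $L$ is lower triangular and $(L-I)^2=0$. So
$$T=(L'L)^{-1}=(2I-L)(2I-L)'$$
is an integer matrix with $T_{11}=1$. The entries of $T$ and $T^{-1}$ have magnitude $n^{O(r)}$, and thus at most $D^\varepsilon$ bits.

Define
$$G_l(y)=2+|y|^2+f_1(y)^2+\cdots+f_l(y)^2,\qquad F(y)=\sigma\sum_{l<K}w_l\log G_l(y)-a\log G_K(y).$$
At $k=k(y)$, the quantities in (12) are as follows:

- $Q_j=2$ for $1\le j\le j_-$;
- $2\le Q_j\le G_0$ for $j_-<j<j_0$;
- $Q_j=G_l$ for $j_l\le j<j_{l+1}$;
- $Q_j=G_K$ for $j\ge j_K$.

The exponents in (12) telescope wherever $Q_j$ does not change with $j$. With $c_0=(\alpha_{j_-+1}-\alpha_1)\log2$, Assumption 2 and (16) give
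$$\bigl|2\log\psi(k(y))-c_0-F(y)\bigr|\le C(h+K)\log G_K(y)\le O(r^2\log n)+O(r)\log\Theta(y). \tag{17}$$
The last step uses $G_K\le n^{O(r)}(1+|y|^2)$ and (14).

In Steps 3 and 4 we choose the weights and forms so that, for some number $F^*$,
$$\begin{aligned}F(y)&\le F^*-\lambda\log\Theta(y)&&\text{for all }y,\\ F(y)&\ge F^*-O(1)&&\text{if }y\text{ indicates an exact cover.}\end{aligned} \tag{18}$$

*Step 3: the case $\sigma=+1$.* For $0\le i\le r$, put $A_i=2+u/3+i$, so that $A_i\le2r$. Take $K=r+4(r+h+1)$. Set $w_i=\lambda A_i$ for $i\le r$, and $w_l=0$ for $l>r$. The weights sum to at most $4D/r$, so (15) holds.

By Assumption 1, $\alpha_{j_-}>j_+-j_-\ge D/C$. Together with (16), this gives
$$a_0:=a-\lambda\sum_{i=0}^rA_i\ \ge\ \alpha_{j_-}-C(h+K)\ \ge\ \lambda .$$
Let $f_i=\ell_i$ for $1\le i\le r$. Choose the remaining forms so that
$$G_K=a_0+\lambda\sum_{i=0}^rG_i .$$
This is possible because the required $G_K-G_r$ is a combination of the $r+h+1$ squares $1$, $y_t^2$ and $\ell_i^2$ with nonnegative integer coefficients. Each coefficient is a sum of four integer squares. The coefficients are at most $n^{O(1)}$, so these squares can be found by exhaustive search. In this case all entries of $T$ and $T^{-1}$ have magnitude $n^{O(1)}$.

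Put $\xi_i=G_i(y)/A_i$ and $F^*=\lambda\sum_iA_i\log A_i-a\log a$. Consider the list of $a$ numbers consisting of $a_0$ ones and $\lambda A_i$ copies of each $\xi_i$. Its mean is $G_K/a$. Therefore
$$e^{F(y)-F^*}=\frac{\text{product of the list}}{(\text{mean of the list})^a}.$$
At an exact cover, $|y|^2=u/3$ and every $\xi_i$ equals $1$, so $F=F^*$.

For general $y$, fix $i$ and replace $\lambda$ pairs $(1,\xi_i)$ in the list by two copies of their average. This leaves the mean unchanged. The inequality of arithmetic and geometric means, applied to the new list, gives
$$e^{F(y)-F^*}\le\left(1+\frac{(\xi_i-1)^2}{4\xi_i}\right)^{-\lambda}.$$
Since $\ell_i^2-1=(G_i-A_i)-(G_{i-1}-A_{i-1})$, there is an $i$ with $\delta:=|\xi_i-1|\ge V/(4r)$. For this $i$,
$$\frac{(\xi_i-1)^2}{4\xi_i}\ge\frac{\delta^2}{4(1+\delta)}\ge\frac{V^2}{64r^2(1+V)} .$$
This proves (18).

*Step 4: the case $\sigma=-1$.* For $1\le i\le r$, put
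$$g_{2i-1}=3^2+(4\ell_i-5)^2,\qquad g_{2i}=3^2+(4\ell_i+5)^2 .$$
Expanding the product gives
$$g_{2i-1}\,g_{2i}=900+256(\ell_i^2-1)^2. \tag{19}$$
Take $K=4r+1$. For $1\le q\le2r$, use the two squares in $g_q$ to choose $f_{2q-1}$ and $f_{2q}$ so that
$$G_{2q}=G_{2q-2}+n^{2q}g_q ,$$
and set $w_{2q}=\lambda$. All other weights are zero, so (15) holds. Let $f_K$ be the constant $a\,n^{2r+1}$, and put
$$F^*=-\lambda\sum_{q=1}^{2r}\log n^{2q}-\lambda r\log900-a\log f_K^2 .$$
For all $y$ we have $G_{2q}\ge n^{2q}g_q$ and $G_K\ge f_K^2$. By (19),
$$F(y)\le F^*-\lambda\log(1+V^2/4)\le F^*-\lambda\log\Theta(y).$$
At an exact cover, each $g_q$ is $10$ or $90$. Thus
$$G_{2q}=n^{2q}g_q\bigl(1+O(u/n^2)\bigr),\qquad G_K=f_K^2\bigl(1+O(a^{-2})\bigr).$$
Since $2r\lambda\le Cn$ and $u\le n$, we get $F\ge F^*-O(1)$. This proves (18).

*Step 5: the gap.* Put $\psi^*=e^{(c_0+F^*)/2}$. Let $s_H$ denote the local score of $X_1$ in $m_H$. Apply the first inequality of Lemma 2 at $k(y)$, where $y$ indicates an exact cover contained in $H$. By (17) and (18),
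$$s_H\ge\psi^*\,n^{-O(r^2)}.$$

For arbitrary $y$, Equations 14, 17 and 18, together with $\lambda/r\to\infty$, give
$$\psi(k(y))\le\psi^*\,n^{O(r^2)}\,\Theta^{-\lambda/2+O(r)}\le\psi^*\,n^{O(r^2)}\,\Theta^{-\lambda/4}\,(1+|y|^2)^{-h}.$$
On $\mathbb R^{\widehat H}$, (13) gives $\log\Theta\ge1/(256r^4)$. There we also have $(1+|y|^2)^{-h}\le\prod_{t\in\widehat H}(1+y_t^2)^{-1}$, whose integral is at most $\pi^h$. The factor preceding the integral in Lemma 2 is at most $n^{O(r^2)}$, by Hadamard's inequality. Hence
$$s_{\widehat H}\le\psi^*\,n^{O(r^2)}\exp\left(-\frac{\lambda}{1024r^4}\right).$$

All other local scores are the same in the two models. Consequently,
$$\log\frac{p(d\mid m_H)}{p(d\mid m_{\widehat H})}\ \ge\ \frac{\lambda}{1024r^4}-O(r^2\log n)\ \ge\ \Omega\bigl(D^{1-7\varepsilon/10}\bigr)-O\bigl(D^{\varepsilon/5}\log D\bigr).$$
For large $n$ this exceeds $3D^{1-\varepsilon}$. $\Box$

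The prior and the data in Theorem 3 depend only on $n$. The instance of exact cover is encoded entirely in the parent set of $X_1$. We now pass from the gap to the comparison of neighboring models, using the self-reduction argument of Selman (1979).

**Theorem 4.** *Under Assumptions 1 through 3, take the priors and data of Theorem 3. Unless P = NP, neither of the following tasks can be performed in polynomial time.*

1. *Given two models of the form $m_H$ that differ by the exchange of one parent of $X_1$, name the one with the larger marginal likelihood whenever the Bayes factor in its favor exceeds $\exp(D^{1-\varepsilon})$.*
2. *Given $m_H$, approximate the local score of $X_1$, or the marginal likelihood, within a factor $\exp(D^{1-\varepsilon})$.*

**Proof:** By Theorem 3, an algorithm for either task yields a selection procedure. Given two families that differ by the exchange of one triple, the procedure returns one of them. If exactly one of the two contains an exact cover, it returns that one.

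Take an instance of exact cover on $u_0$ elements, where $3$ divides $u_0$. By Assumption 3, we can choose $n$ polynomial in $u_0$ so that $u\ge u_0$. Add disjoint triples covering the $u-u_0$ new elements, and call the resulting family $H$.

While $H$ contains distinct intersecting triples $t_1$ and $t_2$, replace $H$ by the family selected from $H\setminus\{t_1\}$ and $H\setminus\{t_2\}$. An exact cover omits at least one of $t_1,t_2$. So if $H$ contains an exact cover before this step, it also contains one afterwards.

After at most $h$ steps, the remaining triples are disjoint. The original instance has a solution exactly when they cover $\{1,\ldots,u\}$. $\Box$

A randomized algorithm for either task would similarly give NP = RP. Thus the bound also applies to Monte Carlo integration.

Suppose the schedule also satisfies $\alpha_*\ge n+1$. On the instances of Theorem 3, Theorem 1 then gives $\log B\le D^{1+\varepsilon}$ for large $n$, because $\log\kappa=O(r\log n)$. If a smallest sample size precedes a largest one, it gives $\log B=O(D\log n)$. So on these instances the exponent of $D$ in Theorem 4 is the best possible.

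## 4 Bounded versus Growing Spread

Some growth of $D$ is necessary for our lower bound. When $D$ is bounded and $M$ and $\kappa$ are polynomial, Equation 6 yields an efficient estimator.

**Theorem 5.** *In the setting of Theorem 1, let $0<\delta<1$. With probability at least $3/4$, one can estimate $s(i,P)$ within relative error $\delta$ from $(M\kappa/\delta)^{O((1+D)^2)}$ independent draws of $(W,\zeta)$. Each draw requires only normal and chi-squared variables and matrix operations.*

**Proof:** Put $\eta=\delta/(nB^2)$. Let $Z=\Phi(\widetilde W)/\Phi(W)$ if $W\succ\eta T^{-1}$, and let $Z=0$ otherwise.

To bound the part of (6) that is discarded, use (10), and apply (8) with
$$g(W)=\Phi(W+T^{-1}/n)\,|W|^{(\alpha_*-n-1)/2}.$$
The computation of the upper bound in Theorem 1 then gives
$$0\le s/s_0-EZ\le B\eta n/2=\delta/(2B).$$
By (5), $Z\le(1+\zeta'R\zeta/\eta)^{D/2}$, so Fact 2 gives $EZ^2\le2(8M/\eta)^D$.

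By Chebyshev's inequality, the average of $\lceil32B^2(8M/\eta)^D/\delta^2\rceil$ copies of $Z$ is within $\delta/(2B)$ of $EZ$ with probability at least $3/4$. Since $s/s_0\ge1/B$, multiplying this average by $s_0$ gives the required estimate. $\Box$

A steady trend in the sample sizes, however slight, has the opposite effect. This yields a characterization of the Wishart distribution by tractability.

**Corollary 6.** *Assume P $\ne$ NP. Fix a rational number $c$ and $\varepsilon\in(0,1)$. For each $n$, let $\alpha_1,\ldots,\alpha_n$ be the arithmetic progression with step $c$ and smallest term $n+1$. The following are equivalent.*

1. *The prior (2) is a Wishart distribution, that is, $c=0$.*
2. *For rational $T$ and $d$, local scores can be approximated in polynomial time within a factor $2$.*
3. *For rational $T$ and $d$, local scores can be approximated in polynomial time within a factor $\exp(n^{1-\varepsilon})$.*

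**Proof:** Equation 4 shows that the first statement implies the second, and the second implies the third. If $c\ne0$, then $D=|c|(n-1)$ and Assumptions 1 through 3 hold. Theorem 4, applied with a smaller value of $\varepsilon$, then excludes the third statement. $\Box$

## 5 Discussion

The results extend to an unknown mean. Let $\mu$ given $W$ be normal with mean zero and precision $\alpha_\mu W$. Given $W$, the intercept of a regression with residual variance $v$ is normal with mean zero and variance $v/\alpha_\mu$. Integrating it out multiplies each local score in (3) by $(\alpha_\mu/(\alpha_\mu+N))^{1/2}$ and replaces $S$ by
$$\sum_l(x_l-\bar x)(x_l-\bar x)'+\frac{\alpha_\mu N}{\alpha_\mu+N}\,\bar x\bar x' .$$
Theorems 1 and 5 hold with this matrix. Theorems 3 and 4 hold, for example, with $\alpha_\mu=1/3$ and the single case $2e_1$, for which the matrix equals $e_1e_1'$.

Geiger and Heckerman also mention hierarchical priors as a way around their characterization. Theorem 3 limits the use of finite mixtures for this purpose. Suppose that for every $n$ some mixture of polynomially many Wishart priors, with rational weights and hyperparameters of polynomial length, reproduced the Bayes factors among the models $m_H$ within a factor $\exp(D^{1-\varepsilon})$. Its marginal likelihoods are short sums of products of (4), and can be evaluated efficiently within a factor $2$. Since the mixture depends only on $n$, the proof of Theorem 4 would give polynomial-size circuits for NP. This conclusion holds however long it takes to find the mixture.

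Our lower bound is a worst-case statement about priors obtained by projection. It does not concern methods that assign a conjugate prior directly to each DAG model, such as that of Ben-David et al. (2011). Three cases remain open:

- models with a bounded number of parents, since our hard models give one node many parents;
- schedules with a few large jumps, which violate Assumption 2;
- decreasing schedules when the entries of $T$ and $T^{-1}$ are polynomially bounded.
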